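# Regret Analysis in Gaussian Process Bandits for Every Kernel: Noiseless Reward, Power of Adaptivity, and Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gaussian process (GP) bandit problem with exact or nearly exact observations and an arbitrary kernel. Existing guarantees rest on the maximum posterior variance. This quantity describes deterministic algorithms, but it can overestimate the cost of randomized ones exponentially. We view it as the pure-strategy value of a game between a design and a Gaussian prior, and show that the mixed-strategy value governs the minimax regret. On any finite domain, let $D$ be the number of points needed to bring the mixed value down to order $\epsilon^2$. Up to logarithmic factors, the optimal number of queries for simple regret $\epsilon$ lies between $\sqrt D$ and $D$, and both ends are attained. Consequently, (i) adaptivity saves at most a square root of the queries, for every kernel, and (ii) polynomially many noiseless queries suffice if and only if an $L^1$ sampling inequality holds. Using this criterion, we prove that the squared exponential and product Matérn kernels require exponentially many queries in the dimension, even for randomized adaptive algorithms with exact observations.

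## 1 Introduction

In GP bandits (Srinivas et al., 2010), a learner maximizes an unknown function from a reproducing kernel Hilbert space (RKHS) through point evaluations. When these come from a deterministic simulator, the noise is zero or far below the desired accuracy.

Vakili (2022) asked for the optimal regret in the noiseless setting. Iwazaki and Takeno (2025) bounded the maximum posterior variance of maximum variance reduction (MVR; Vakili et al., 2021) at every noise level. For Matérn kernels, their bound yields regret that nearly matches the lower bounds of Bull (2011) and Li and Scarlett (2024). Iwazaki (2025) obtained corresponding guarantees for GP-UCB. At a fixed positive noise level, Ma and Scarlett (2026) showed that the information gain gives a near-optimal lower bound for general kernels.

Without noise, the question for general kernels has remained open. The bound of Ma and Scarlett vanishes with the noise. The Matérn lower bounds use bumps with disjoint supports, which an analytic RKHS does not contain. Our contributions are as follows.

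1. In Section 3, we show that any successful algorithm with $T$ queries yields a random non-adaptive design of $\tilde O(T^2)$ points. This design has small expected posterior variance at every input, under every Gaussian prior of bounded expected squared RKHS norm.
2. In Section 4, we deduce upper and lower regret bounds for every kernel in terms of one posterior variance game.
3. In Section 5, we show that the square cannot be improved. At constant accuracy, we find all relations between the adaptive, non-adaptive, and deterministic complexities, up to logarithmic factors.
4. In Section 6, we give a necessary and sufficient condition for polynomial query complexity, and apply it to product kernels.

### 1.1 Related Works

For deterministic algorithms with exact observations, adaptivity is essentially useless and the maximum posterior variance determines the error (Wasilkowski, 1984). Xu et al. (2024) give entropy lower bounds for such algorithms.

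Randomization changes the picture. With arbitrary linear measurements it can reduce the cost exponentially (Mathé, 1991; Kunsch, 2017), and Krieg (2026) gives large separations for optimization from function values. Heinrich (2024) and Kunsch et al. (2023) showed that adaptivity can help randomized algorithms on symmetric convex classes.

The closest general results compare *errors* at nearly equal budgets $n$. Deterministic algorithms lose at most a factor $O(n^2)$ for optimization (Krieg, 2026), and roughly $\sqrt n$ for uniform approximation on a Hilbert ball (Krieg et al., 2024). Since the error is bounded, these inequalities cannot certify that more than a fixed power of $1/\epsilon$ queries are needed. We compare *budgets* at nearly equal errors, which allows exponential lower bounds at constant accuracy.

Our proofs use several known ideas. Lower bounds through random inputs go back to Bakhvalov (1959). The example in Section 5 combines Heinrich's two-stage allocation with the sketches of Alon et al. (1999) and Charikar et al. (2004). The rank argument in Section 6 is akin to the Schur product method for deterministic quadrature (Hinrichs et al., 2021).

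**Table 1.** Lower bounds valid for randomized adaptive optimization.

| Reference | Kernels | Noise | Form of the bound |
|---|---|---|---|
| Bull (2011) | Matérn | Zero | Regret rate in fixed dimension |
| Ma and Scarlett (2026) | General | Positive | Information gain |
| Krieg (2026) | General | Zero | Deterministic error divided by $n^2$ |
| **Theorem 4.1** | General, finite domain | Any, including zero | Complexity determined up to a square |
| **Theorem 6.3** | Product kernels | Zero | Exponential in the dimension |

## 2 Preliminaries

**Problem Setting.** At step $t$, the learner chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\xi_t$. After $T$ steps it returns $\hat x_T$. The cumulative and simple regrets are
$$R_T=\sum_{t\le T}\big(\sup f-f(x_t)\big),\qquad r_T=\sup f-f(\hat x_T).$$
Algorithms are measurable and may use a random seed. An algorithm is *non-adaptive* if its queries depend only on the seed.

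**Regularity Assumptions.**

**Assumption 2.1.** The kernel $k$ is known and measurable, and $k(x,x)\le1$. The function $f$ lies in its RKHS $\mathcal H$ and has RKHS norm $\|f\|\le1$.

**Assumption 2.2.** The $\xi_t$ are independent $\mathcal N(0,\rho^2)$ variables with known $\rho\ge0$.

A general norm bound $B$ is covered by replacing $(\epsilon,\rho)$ with $(\epsilon/B,\rho/B)$. An algorithm is *$\epsilon$-correct* if $\mathbb P(r_T\le\epsilon)\ge0.9$ whenever $\|f\|\le1$. Let $Q(\epsilon)$ be the least $T\ge1$ for which such an algorithm exists.

In all statements $\epsilon\in(0,1/2]$, and $C$ denotes an absolute constant. For finite $\mathcal X$ we put $L=\ln(40|\mathcal X|/\epsilon)$. We write $\preceq$ for the positive semidefinite order, and $(h\otimes h)(x,x')=h(x)h(x')$.

**Gaussian Process.** For a kernel $\kappa$ and a design $X\in\mathcal X^n$, let $S_\kappa(X)=\kappa(X,X)+\rho^2I$. The posterior variance under the prior $\mathcal{GP}(0,\kappa)$ is
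$$\sigma_\kappa^2(x;X)=\min_{w\in\mathbb R^n}\big\{\kappa(x,x)-2w^\top\kappa(X,x)+w^\top S_\kappa(X)w\big\}.\tag{1}$$
The squared signal-to-noise ratio of a function $h$ against this process is
$$J_\kappa(h;X)=\sup\big\{(w^\top h(X))^2: w^\top S_\kappa(X)w\le1\big\}\in[0,\infty].$$
Let $\mathcal K$ be the set of finite sums $\sum_i h_i\otimes h_i$ with $\sum_i\|h_i\|^2\le1$. For $\kappa\in\mathcal K$, a draw $g\sim\mathcal{GP}(0,\kappa)$ satisfies $\mathbb E\|g\|^2\le1$.

**Maximum Posterior Variance and Its Mixed Version.** Let $G(\epsilon)$ be the least $n\ge1$ such that some $X\in\mathcal X^n$ has $\sup_x\sigma_k^2(x;X)\le\epsilon^2$. Lemma 3.1 of Iwazaki and Takeno (2025) gives $G(2\lambda)\le T$ when $\rho\le\lambda$ and $T\ge6\gamma_T(\lambda^2I)$, where $\gamma_T$ is the maximum information gain. For $\rho=0$, every deterministic $\epsilon$-correct algorithm needs at least $G(\epsilon)-1$ queries, as one sees by running it on $f=0$.

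For finite $\mathcal X$, let $D(\epsilon)$ be the least $n\ge1$ such that some distribution $\pi$ on $\mathcal X^n$ satisfies
$$\sup_{x\in\mathcal X,\ \kappa\in\mathcal K}\ \mathbb E_{X\sim\pi}\,\sigma_\kappa^2(x;X)\le\epsilon^2.\tag{2}$$
This is a game in which the learner picks a design and the opponent picks an input and a prior. By Lemma A.3, $\max_{\kappa\in\mathcal K}\sigma_\kappa^2=\sigma_k^2$. Restricting the learner to pure strategies therefore gives $G$, and $D\le G$.

## 3 Uniform Upper Bound of Posterior Variance for Random Designs

When noise is absent, a small random function can play its role. An *$\epsilon$-mask* is the covariance of a centered Gaussian element $g$ of a finite-dimensional subspace of $\mathcal H$ such that
$$\mathbb P(\|g\|\le1/2,\ \|g\|_\infty\le\epsilon)\ge0.9.$$
An *$\epsilon$-spike* is a function $h$ with $\|h\|\le1/2$ and $|h(x)|\ge4\epsilon$ for some $x$.

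**Lemma 3.1 (Detection of spikes).** Let $\mathcal X$ be arbitrary and $\rho\le\epsilon$. Run an $\epsilon$-correct algorithm on a draw from an $\epsilon$-mask $\kappa$, and let $\pi$ be the law of $X=(x_1,\dots,x_T,\hat x_T)$. Then every $\epsilon$-spike $h$ satisfies
$$\pi\big(J_\kappa(h;X)>1/4\big)\ge1/2.$$

The next theorem is the core result.

**Theorem 3.2 (Posterior variance bound from any algorithm).** Let $\mathcal X$ be finite and $k$ arbitrary.

1. **Low noise.** If $0\le\rho\le\epsilon$, then
$$D(9\epsilon)\le CL\,Q(\epsilon)\big(Q(\epsilon)+L^3\big).$$
2. **Positive noise.** If $\rho>0$, then
$$D(3\epsilon)\le G(3\epsilon)\le CL\Big(Q(\epsilon)+\frac{\rho^2}{\epsilon^2}\Big)\Big(1+\frac{\epsilon^2}{\rho^2}\Big).$$

**Comparison with Existing Upper Bound.** Iwazaki and Takeno bound the variance by the information gain. Here the bound is in terms of the true complexity $Q$. Statement 2 is a simple-regret analogue of the theorem of Ma and Scarlett (2026), and likewise uses a comparison with the zero function. It shows that pure strategies suffice when $\rho\ge\epsilon$. The main contribution is statement 1, which is false with $G$ in place of $D$ (Theorem 5.1).

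**Proof sketch of statement 1.** The opponent may use a different prior for each input, whereas Lemma 3.1 handles a single mask. We average the opponent's priors. A short run of MVR turns this average into a multiple of a mask, since a long run would produce more spikes than the algorithm can detect.

On any $n=Q(\epsilon)+1$ points, a typical prior is dominated by $O(n)$ times the average. Each independent design from Lemma 3.1 therefore raises the posterior precision at the opponent's input by $\Omega(1/(n\epsilon^2))$ with constant probability. Hence $O(n)$ designs of $n$ points suffice. The full proof is in Appendix B.

## 4 Regret Bounds for Arbitrary Kernels

Our first application bounds the minimax regret from both sides. Throughout this section $\mathcal X$ is finite. Proofs and the algorithm are in Appendix C.

### 4.1 Simple Regret

**Theorem 4.1.** For every kernel and every $\rho\ge0$, there is a non-adaptive $5\epsilon$-correct algorithm with at most $9L\,D(\epsilon)$ queries. Conversely,
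$$Q(\epsilon)\ge\begin{cases}\sqrt{D(9\epsilon)}\,/\,(CL^2)&\text{if }\rho\le\epsilon,\\[2pt] D(3\epsilon)/(CL)-\rho^2/\epsilon^2&\text{if }\rho\ge\epsilon.\end{cases}$$

For estimation from a non-adaptive design, the game is tight up to logarithmic factors. The proof of Theorem 4.1 gives one direction, and the next result gives the other.

**Proposition 4.2.** Suppose a non-adaptive design of $T$ points admits an estimator with $\mathbb P(|\hat f(x)-f(x)|\le\epsilon)\ge0.9$ for all $x$ and all $\|f\|\le1$. Then $D(9\epsilon)\le T\lceil7\ln(1/\epsilon)\rceil$.

### 4.2 Cumulative Regret

**Corollary 4.3.** Some algorithm with two batches satisfies $\mathbb ER_T\le18L\,D(\epsilon)+6\epsilon T$ for all $\|f\|\le1$. If $\rho\le\epsilon$ and $T<\sqrt{D(9\epsilon)}/(CL^2)$, then every algorithm has $\sup_{\|f\|\le1}\mathbb ER_T\ge\epsilon T/10$.

**Discussion.** Theorem 4.1 applies to every acquisition rule, including randomized ones such as Thompson sampling. Let $\rho\le\epsilon$, and suppose a rule guarantees simple regret $\epsilon$ in $T$ steps. Then a single parallel batch of $\tilde O(T^2)$ queries guarantees simple regret $O(\epsilon)$.

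## 5 Optimality of the Quadratic Relation

At constant accuracy and $\rho=0$, we have shown $Q\lesssim D\lesssim\min\{Q^2,G\}$ up to logarithmic factors. There are no further relations.

**Theorem 5.1.** Fix $\epsilon_0\in(0,1/40]$ and let $\rho=0$. For all integers $K,M\ge m\ge1$, there is a kernel on $O(KM^4)$ points such that, for all $\epsilon\in[\epsilon_0,1/40]$,
$$Q(\epsilon)=\tilde\Theta(K),\qquad D(\epsilon)=\tilde\Theta(Km),\qquad G(\epsilon)=\Theta(KM).$$
Every non-adaptive $\epsilon$-correct algorithm needs $\Omega(Km)$ queries, while two batches attain $\tilde O(K)$. The constants depend only on $\epsilon_0$, and the tildes hide one factor $\ln(2KM)$.

**Discussion.** The choices $m=1$ and $m=K$ attain the two ends of Theorem 4.1. The domain consists of $K$ blocks. In each block, an irrelevant part of $f$ interferes with the informative queries, much like noise of unknown variance. The norm constraint bounds the sum of these variances. An adaptive learner estimates them and divides its budget accordingly. A non-adaptive learner must prepare for the largest variance in every block. The proof is in Appendix D.

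## 6 High-Dimensional Setting

Our last application asks which kernels admit efficient noiseless optimization. In this section $\rho=0$. Proofs are in Appendix E.

An *$s$-point stencil* is a functional $u(f)=\sum_{i\le s}w_if(x_i)$. A subspace $V\subset\mathcal H$ satisfies the *sampling inequality* $\mathrm{SI}(s,A,\epsilon)$ if there is a random $s$-point stencil such that, for all $f\in V$,
$$\mathbb E\,u(f)^2\le\|f\|^2,\qquad \|f\|_\infty\le A\,\mathbb E|u(f)|+\epsilon\|f\|.\tag{3}$$

**Theorem 6.1.** Let $\mathcal X$ be arbitrary.

1. If $n=Q(\epsilon)+1$ is finite, every finite-dimensional $V\subset\mathcal H$ satisfies $\mathrm{SI}(n,65\sqrt n,8\epsilon)$.
2. If $\mathcal H$ satisfies $\mathrm{SI}(s,A,\epsilon)$ with $A>0$, then one non-adaptive design of $s\lceil A^2/\epsilon^2\rceil$ points estimates each $f(x)$ with mean squared error at most $2\epsilon^2\|f\|^2$. For finite $\mathcal X$, this gives $D(2\epsilon)\le s\lceil A^2/\epsilon^2\rceil$.

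Theorems 4.1 and 6.1 together give the following criterion.

**Corollary 6.2.** Consider kernels on finite domains $\mathcal X_d$, with $\ln|\mathcal X_d|$ polynomial in $d$. The following are equivalent, where "polynomial" refers to $d$ and $1/\epsilon$:

- $Q(\epsilon)$ is polynomially bounded;
- $D(\epsilon)$ is polynomially bounded;
- $\mathcal H$ satisfies $\mathrm{SI}(s,A,\epsilon)$ with polynomially bounded $s$ and $A$.

**Lower bound.** Condition (3) no longer involves an algorithm, and it can be refuted by linear algebra.

**Theorem 6.3.** Let $k(x,x')=\prod_{j\le d}k_j(x_j,x_j')$ on a product domain, with $k_j(t,t)=1$. Suppose there are points $a_j,b_j$ and functions $p_j,q_j$ in the RKHS of $k_j$ such that
$$k_j(\cdot,a_j)\,k_j(\cdot,b_j)=p_jq_j,\qquad \|p_j\|\,\|q_j\|\le\theta_j.$$
Then
$$Q(1/16)+1\ge\frac1{130}\prod_{j\le d}\Big(\frac2{1+\theta_j}\Big)^{1/2}.$$

**Corollary 6.4.**

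1. For the squared exponential (SE) kernel $\exp(-\sum_j(x_j-x_j')^2/(2\ell_j^2))$ on $[0,1]^d$,
$$Q(1/16)+1\ge\frac1{130}\exp\Big(\frac1{20}\sum_{j\le d}\min\{1,\ell_j^{-2}\}\Big).$$
2. Suppose all factors equal a fixed $k_1$ with $k_1(t,t)=1$, whose RKHS is preserved by multiplication with some non-constant function. Then $Q(1/16)\ge e^{\Omega(d)}$. This includes product Matérn kernels and normalized Korobov kernels.
3. For $\prod_j\cos^2(x_j-x_j')$ on $[0,2\pi]^d$, we have $Q(1/16)+1\ge(4/3)^{d/2}/130$.

**Upper bound.** Some condition on the factors is necessary.

**Proposition 6.5.** The kernel $\prod_j\cos(x_j-x_j')$ on $[0,2\pi]^d$ satisfies $\mathrm{SI}(2d+1,\sqrt2,0)$. Hence $Q(\epsilon)=O(d^2\epsilon^{-2}\ln(d/\epsilon))$, although $G(1/2)\ge\frac34\,2^d$.

**Discussion.** Both cosine kernels have $2^d$ mutually orthogonal inputs, so their information gain grows linearly up to $T=2^d$. Yet one needs polynomially many queries and the other exponentially many.

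For the SE kernel with a common lengthscale, polynomial complexity requires $\ell=\Omega(\sqrt{d/\ln d})$. Thus the $\sqrt d$ scaling recommended by Hvarfner et al. (2024) is nearly necessary for a worst-case guarantee, even without noise.

Kunsch (2017) broke the curse for uniform approximation in Korobov spaces using arbitrary linear measurements. Since uniform approximation solves optimization, statement 2 shows that function values cannot do the same.

## 7 Conclusion

We characterized the query complexity of low-noise GP bandits for every kernel on a finite domain, up to a square, and showed that this square is exactly the largest possible gain from adaptivity. The resulting criterion decides polynomial tractability and proves the curse of dimensionality for standard product kernels.

We do not obtain a formula that determines $Q$ up to logarithmic factors for each kernel. Our bounds concern queries, and we give no efficient method for solving the game (2). For cumulative regret, the horizons in Corollary 4.3 differ by a further factor $1/\epsilon$.

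## A Auxiliary Lemmas

We use the minimax theorem of Sion (1958): infimum and supremum commute for a continuous convex–concave function on a product of convex sets, one of which is compact.

By (1), $\sigma^2_\kappa(x;X)$ is concave and non-decreasing in $\kappa$. It does not increase when points are added or the noise is reduced. Posterior kernels are dominated by their prior.

For finite $\mathcal X$, the map $\Sigma\mapsto\langle k(\cdot,x),\Sigma k(\cdot,x')\rangle$ is an order isomorphism from positive semidefinite operators on $\mathcal H$ onto kernels dominated by a multiple of $k$. It sends the identity to $k$, and the operators of trace at most one onto $\mathcal K$. Hence $\mathcal K$ is compact and convex, and it contains every kernel dominated by one of its members. Moreover,
$$\sum_jh_j\otimes h_j\preceq\kappa\in\mathcal K\ \Rightarrow\ \sum_j\|h_j\|^2\le1,\qquad h\otimes h\preceq k\ \Rightarrow\ \|h\|\le1.\tag{4}$$

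**Lemma A.1.**

- (a) $J_\kappa(h;X)$ does not decrease when points are added. If $S_\kappa(X)\preceq cS_{\kappa'}(X)$, then $J_\kappa(h;X)\ge J_{\kappa'}(h;X)/c$.
- (b) If $\sum_jh_j\otimes h_j\preceq c\kappa$ and $X\in\mathcal X^n$, then $\sum_jJ_\kappa(h_j;X)\le cn$.
- (c) $\kappa(x,x)-\sigma_\kappa^2(x;X)=J_\kappa(\kappa(\cdot,x);X)$.

*Proof.* Part (a) follows from the definition. Write $S=S_\kappa(X)$, with pseudoinverse $S^+$. Then $J_\kappa(h;X)=h(X)^\top S^+h(X)$ if $h(X)$ lies in the range of $S$, and it is infinite otherwise. The sum in (b) is thus at most $c\operatorname{tr}(S^+S)\le cn$. Part (c) is the usual posterior variance formula. ∎

**Lemma A.2 (Levels of MVR).** Let $\mathcal X$ be finite, $\kappa_0\preceq k$, and $\lambda>0$. Run MVR with noise parameter $\lambda^2$: choose $z_j\in\arg\max_z\kappa_{j-1}(z,z)$ and set
$$s_j^2=\kappa_{j-1}(z_j,z_j),\qquad h_j=\frac{\kappa_{j-1}(\cdot,z_j)}{(s_j^2+\lambda^2)^{1/2}},\qquad\kappa_j=\kappa_{j-1}-h_j\otimes h_j.$$
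For $s\ge2\lambda$, the set $I_s=\{j:s/2<s_j\le s\}$ is finite, and
$$\sum_{j\in I_s}h_j\otimes h_j\preceq\kappa_0,\qquad \max_x\sum_{j\in I_s}h_j(x)^2\le s^2,\qquad h_j(z_j)\ge s/3\quad(j\in I_s).$$
If $\lambda\le t<1$ and $|I_s|\le M$ for all $s\ge2t$, the maximum variance is at most $t^2$ after $M\lceil\log_2(1/t)\rceil$ steps.

*Proof.* Let $i=\min I_s$. The sum of the $h_j\otimes h_j$ is dominated by $\kappa_{i-1}\preceq\kappa_0$, and the diagonal of $\kappa_{i-1}$ is at most $s^2$. For $j\in I_s$ we have $s_j>\lambda$, so $h_j(z_j)\ge s_j/\sqrt2\ge s/3$. These bounds give $|I_s|\le9|\mathcal X|$. For the last claim, note that $s_j\le1$ is non-increasing and sum over $s=2t,4t,\dots$. ∎

**Lemma A.3 (Linear estimators).** For finite $\mathcal X$, any design distribution $\pi$, and any $x$,
$$\inf_{w(\cdot)}\ \max_{\|f\|\le1}\mathbb E\big(w(X)^\top y-f(x)\big)^2=\max_{\kappa\in\mathcal K}\mathbb E_\pi\sigma_\kappa^2(x;X).$$
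For a fixed design, both sides equal $\sigma_k^2(x;X)$.

*Proof.* Let $F(\kappa,w)$ be the $\pi$-expectation of the objective in (1) with weights $w(X)$. It is affine in $\kappa$ and convex in $w$, so the minimax theorem applies. The set $\mathcal K$ is the convex hull of $\{f\otimes f:\|f\|\le1\}$, and $F(f\otimes f,w)$ is the mean squared error. For a fixed design, the maximum over $f$ is $F(k,w)$. ∎

**Lemma A.4 (Amplification).** Suppose a random design of $n$ points satisfies $\mathbb P(\sigma_\kappa^2(x;X)\le64\epsilon^2)\ge1/4$ for all $x$ and all $\kappa\in\mathcal K$. Then $D(9\epsilon)\le n\lceil7\ln(1/\epsilon)\rceil$.

*Proof.* Concatenate $R=\lceil7\ln(1/\epsilon)\rceil$ independent copies. Variances are at most one, so the expected variance is at most $64\epsilon^2+(3/4)^R\le65\epsilon^2$. ∎

## B Proof of Section 3

### B.1 Proof of Lemma 3.1

Since $J_\kappa(-h;X)=J_\kappa(h;X)$, assume $h(x)\ge4\epsilon$ for some $x$. Let $g$ be drawn from the mask. Let $\mathbb P_0$ and $\mathbb P_h$ be the laws of the seed and observations under $f=g$ and $f=g+h$. Put $X_t=(x_1,\dots,x_t)$, $J_t=J_\kappa(h;X_t)$, and
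$$E=\{J_T\le1/4,\ h(\hat x_T)<\epsilon\}.$$
Under $f=g+h$, with probability at least $0.81$, we have both $\|g\|_\infty\le\epsilon$ and $r_T\le\epsilon$. In that case $h(\hat x_T)\ge h(x)-3\epsilon\ge\epsilon$. Thus $\mathbb P_h(E)\le0.2$.

The value $J_t$ is known before $y_t$ is observed. Stop the interaction just before the first observation with $J_t>1/4$. Up to that time, given the past, $y_t$ is Gaussian under both laws, with variance $v_t=\sigma_\kappa^2(x_t;X_{t-1})+\rho^2$. The two means differ by
$$\delta_t=h(x_t)-\kappa(x_t,X_{t-1})S_\kappa(X_{t-1})^+h(X_{t-1}).$$
Block elimination gives $J_t-J_{t-1}=\delta_t^2/v_t$, with $0/0=0$. In particular, before stopping, $v_t=0$ forces $\delta_t=0$.

By the chain rule, the Kullback–Leibler divergence between the stopped laws is $\frac12\mathbb E_0\sum_t\delta_t^2/v_t\le1/8$, where the sum runs over the observed steps. The stopped interaction determines $E$, so Pinsker's inequality gives $\mathbb P_0(E)\le0.2+0.25<1/2$.

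A mask has diagonal at most $\epsilon^2$, since otherwise $\mathbb P(|g(x')|\le\epsilon)<0.7$ at some $x'$. Therefore $h(\hat x_T)\ge\epsilon$ implies $J_\kappa(h;\hat x_T)\ge\epsilon^2/(\epsilon^2+\rho^2)\ge1/2$. By Lemma A.1(a), $J_\kappa(h;X)>1/4$ outside $E$. ∎

### B.2 Proof of Theorem 3.2

**Low noise.** Fix an $\epsilon$-correct algorithm with $Q(\epsilon)$ queries. Put $n=Q(\epsilon)+1$ and $\eta=\epsilon/\sqrt L$.

Call $\kappa\in\mathcal K$ *flat* if its diagonal is at most $\eta^2$. For flat $\kappa$, the kernel $\kappa/80$ is an $\epsilon$-mask. Indeed, Markov's inequality gives $\mathbb P(\|g\|>1/2)\le0.05$, and a union bound gives $\mathbb P(\|g\|_\infty>\epsilon)\le2|\mathcal X|e^{-40L}\le0.05$.

*Step 1: every $\kappa\in\mathcal K$ has a flat posterior after some design of at most $CL^3n$ points.*

Apply Lemma A.2 with $\kappa_0=\kappa$ and $\lambda=\eta$. Fix $s\ge2\eta$ and put $g_j=(\eta/s)h_j$ for $j\in I_s$. The kernel $\kappa^\circ=\sum_{j\in I_s}g_j\otimes g_j$ is flat. Let $\pi$ be given by Lemma 3.1 for the mask $\kappa^\circ/80$.

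Put $a=12\sqrt L$. Then $ag_j(z_j)\ge4\epsilon$, and (4) gives $\sum_j\|ag_j\|^2\le a^2/4$. Thus all but at most $a^2$ of the functions $ag_j$ are spikes. Lemmas 3.1 and A.1(b) yield
$$\frac{|I_s|-a^2}{8}\le\mathbb E_\pi\sum_{j\in I_s}J_{\kappa^\circ/80}(ag_j;X)\le80a^2n.$$
Hence $|I_s|\le10^5Ln$. Since $\lceil\log_2(1/\eta)\rceil\le3L$, MVR reaches variance $\eta^2$ in $O(L^2n)$ steps. Repeating each point $\lceil L\rceil$ times reduces the actual noise variance to at most $\eta^2$. This proves Step 1.

*Step 2: a common mask for several priors.*

Fix finitely many pairs $(x_i,\kappa_i)\in\mathcal X\times\mathcal K$ with probabilities $\nu_i>0$. Let $Z$ be the design from Step 1 for $\bar\kappa=\sum_i\nu_i\kappa_i$. Let $\kappa_i'$ be the posterior kernel of $\kappa_i$ given $Z$, and put $\kappa'=\sum_i\nu_i\kappa_i'$. By concavity,
$$\kappa'(x,x)=\sum_i\nu_i\sigma_{\kappa_i}^2(x;Z)\le\sigma_{\bar\kappa}^2(x;Z)\le\eta^2.$$
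So $\kappa'$ is flat. From now on, let $\pi$ be given by Lemma 3.1 for $\kappa'/80$.

Define $\Lambda_i(X)=\operatorname{tr}\big(S_{\kappa_i'}(X)S_{\kappa'}(X)^+\big)$. Because $S_{\kappa'}=\sum_i\nu_iS_{\kappa_i'}$, the range of $S_{\kappa'}$ contains that of each $S_{\kappa_i'}$. Therefore
$$S_{\kappa_i'}(X)\preceq\Lambda_i(X)S_{\kappa'}(X),\qquad\sum_i\nu_i\Lambda_i(X)\le n.$$
Call $i$ *good* if $\mathbb E_\pi\Lambda_i\le2n$. Good indices have total probability at least $1/2$. For a good $i$, we have $\Lambda_i\le8n$ with $\pi$-probability at least $3/4$, and then
$$S_{\kappa_i'}(X)\preceq640n\,S_{\kappa'/80}(X).\tag{5}$$

*Step 3: the posterior precision grows linearly.*

Fix a good $i$ and draw $X^1,X^2,\dots$ independently from $\pi$. Let $\kappa^{(j)}$ be the posterior kernel of $\kappa_i$ given $Z,X^1,\dots,X^j$, and put $v_j=\kappa^{(j)}(x_i,x_i)$. While $v_j>64\epsilon^2$, define
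$$h=4\epsilon\,\kappa^{(j)}(\cdot,x_i)/v_j.$$
Then $h(x_i)=4\epsilon$. By Cauchy–Schwarz, $h\otimes h\preceq(16\epsilon^2/v_j)\kappa^{(j)}$, so (4) gives $\|h\|\le1/2$. Thus $h$ is a spike, and it is independent of $X^{j+1}$.

With conditional probability at least $1/4$, the design $X^{j+1}$ satisfies both (5) and $J_{\kappa'/80}(h;X^{j+1})>1/4$. Call this a success. Since $\kappa^{(j)}\preceq\kappa_i'$, Lemma A.1(a) and (c) show that a success implies
$$v_j-v_{j+1}=\frac{v_j^2}{16\epsilon^2}J_{\kappa^{(j)}}(h;X^{j+1})\ge\frac{v_j^2}{40960\,n\epsilon^2},$$
and hence
$$\frac1{v_{j+1}}-\frac1{v_j}\ge\frac1{40960\,n\epsilon^2}.$$
The sequence $v_j$ never increases, so $640n$ successes force $v_j\le64\epsilon^2$. The expected number of draws until $v_j\le64\epsilon^2$ is therefore at most $2560n$. With probability at least $1/2$, it is at most $5120n$.

*Step 4: minimax.*

Average over $i$ and fix the best realization of the draws. For every finitely supported $\nu$, we obtain a design $Y$ with
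$$\nu\{(x,\kappa):\sigma_\kappa^2(x;Y)\le64\epsilon^2\}\ge1/4.$$
After padding, all these designs have a common length $O(n^2+L^3n)$.

There are finitely many designs of this length, so the pairs $(x,\kappa)$ induce finitely many distinct zero-one payoff vectors. The finite minimax theorem gives one random design that succeeds with probability at least $1/4$ against every pair. Lemma A.4 completes the proof of statement 1.

**Positive noise.** Assume $3\epsilon<1$, since otherwise $G(3\epsilon)=1$. Fix an $\epsilon$-correct algorithm with $T=Q(\epsilon)$ queries. Apply Lemma A.2 with $\kappa_0=k$, $\lambda=\epsilon$, and $s\ge6\epsilon$. For $j\in I_s$, the functions $f_j=(6\epsilon/s)h_j$ satisfy
$$\|f_j\|\le1,\qquad f_j(z_j)\ge2\epsilon,\qquad\max_x\sum_jf_j(x)^2\le36\epsilon^2.$$
Let $\mathbb P_j$ and $\mathbb P_0$ be the laws of the interaction under $f_j$ and under $0$. The events $E_j=\{f_j(\hat x_T)\ge\epsilon\}$ satisfy $\mathbb P_j(E_j)\ge0.9$ and $\sum_j\mathbb P_0(E_j)\le36$. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le18T\epsilon^2/\rho^2$. By Pinsker and Cauchy–Schwarz,
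$$0.9|I_s|\le36+3\sqrt{|I_s|T}\,\epsilon/\rho.$$
Hence $|I_s|\le80+45T\epsilon^2/\rho^2$. Apply the last claim of Lemma A.2 with $t=3\epsilon$, and repeat each point $\lceil\rho^2/\epsilon^2\rceil$ times. This gives $G(3\epsilon)\le CL(1+T\epsilon^2/\rho^2)(1+\rho^2/\epsilon^2)$, which equals the stated bound. ∎

## C Proof in Section 4

### C.1 Proof of Theorem 4.1

Take $\pi$ satisfying (2) with $n=D(\epsilon)$. By Lemma A.3, each $x$ has weights $w_x(\cdot)$ with mean squared error at most $(5\epsilon/4)^2$ on the unit ball. Let $R$ be the least odd integer at least $8L$, so that $R\le9L$.

> **Algorithm 1.**
> 1. Draw $X^1,\dots,X^R$ independently from $\pi$, and observe the vectors $y^1,\dots,y^R$.
> 2. For each $x$, let $\hat f(x)$ be the median of $w_x(X^r)^\top y^r$ over $r\le R$.
> 3. Return a maximizer of $\hat f$.

By Chebyshev's inequality, each linear estimate errs by more than $5\epsilon/2$ with probability at most $1/4$. Hoeffding's inequality and a union bound give $\|\hat f-f\|_\infty\le5\epsilon/2$, except with probability $|\mathcal X|e^{-R/8}\le\epsilon/40$. On this event the simple regret is at most $5\epsilon$.

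The lower bounds follow by rearranging Theorem 3.2, using $Q(\epsilon)\ge1$. ∎

### C.2 Proof of Proposition 4.2

Fix $(x,\kappa)$ and draw $f\sim\mathcal{GP}(0,\kappa/10)$. Then $\|f\|\le1$ with probability at least $0.9$, so the estimate succeeds with probability at least $0.8$.

Given the seed and observations, $f(x)$ is Gaussian with variance $\sigma^2_{\kappa/10}(x;X)\ge\sigma^2_\kappa(x;X)/10$, by concavity. If $\sigma_\kappa^2(x;X)>64\epsilon^2$, the conditional success probability is at most $2/\sqrt{2\pi\cdot6.4}<1/3$. This event therefore has probability at most $0.3$. Apply Lemma A.4. ∎

### C.3 Proof of Corollary 4.3

Run Algorithm 1 and then repeat its output. Each exploratory step costs at most $2$. Each later step costs at most $5\epsilon+2\epsilon/40$ in expectation.

Conversely, suppose $\mathbb ER_T\le\epsilon T/10$ on the unit ball. Returning a uniformly random query is then $\epsilon$-correct by Markov's inequality. Hence $T\ge Q(\epsilon)$, and Theorem 4.1 applies. ∎

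## D Proof in Section 5

**Construction.** Choose $N=2^p-1$ with $100M^2\le N\le200M^2+1$. Let $\mathcal C\subset\{\pm1\}^N$ be the dual of the double-error-correcting BCH code. We use three standard facts (MacWilliams and Sloane, 1977, Chapters 5 and 9):

- $|\mathcal C|\le(N+1)^2$;
- the coordinates of a uniform codeword are four-wise independent uniform signs;
- distinct codewords satisfy $|\langle c,c'\rangle|\le2\sqrt{N+1}+1$, by the Carlitz–Uchiyama bound.

Each block $b\in[K]$ contains *targets* $(b,i)$ for $i\in[M]$, and *probes* $(b,c)$ for $c\in\mathcal C$. Let $W$ be the $N\times N$ diagonal matrix whose first $M$ entries are $1$ and whose other entries are $\sqrt m$. For $\theta\in\mathbb R^{K\times N}$, define
$$f_\theta(b,i)=\theta_{b,i},\qquad f_\theta(b,c)=\tau\langle c,W\theta_b\rangle,\qquad\tau=\frac{\epsilon_0}{10\sqrt{mN}}.$$
Let $k$ be the kernel of these linear features. Its unit ball is $\{f_\theta:\|\theta\|_2\le1\}$. Target features are orthonormal. Probe features have norm at most $\epsilon_0/10$, so probe values can always be estimated by zero.

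**Bounds on $G$.** Querying all targets gives $G\le KM$. After any $n$ queries, the target variances sum to at least $KM-n$. Thus $G\ge KM/2$.

**Upper bounds on $D$ and $Q$.** Put $v_b=\|W\theta_b\|_2^2$, so that $\sum_bv_b\le m\|\theta\|_2^2$. A uniform probe in block $b$ reveals $Y=\langle c,W\theta_b\rangle$. For $i\le M$, the variable $c_iY$ has mean $\theta_{b,i}$ and second moment $v_b$. Averaging and Lemma A.3 give $D(\epsilon)\le K\lceil m/\epsilon^2\rceil$.

By four-wise independence, $Y^2$ has mean $v_b$ and variance at most $2v_b^2$. A median of means of $O(\ln(2K))$ probes per block gives $\hat v_b\in[v_b/2,2v_b]$ for all $b$, with probability at least $0.95$. If $\sum_b\hat v_b>2m$, return any point.

Otherwise, use $O((1+\hat v_b/\epsilon^2)\ln(2KM))$ fresh probes in block $b$. If the first stage succeeded, medians of means estimate all targets within $\epsilon/2$ with probability at least $0.95$. Returning a maximizer of the estimate is $\epsilon$-correct. Since $m\le K$, the total cost is $O(K\epsilon^{-2}\ln(2KM))$.

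**Lower bound on $Q$.** Run a $(1/8)$-correct algorithm with $T$ queries on $f=0$. Some block $b$ contains a query or the output with probability at most $(T+1)/K$. For $\theta=e_{b,1}$, the run is identical until it enters block $b$, and success requires entering it. Thus $T+1\ge0.9K$.

**Non-adaptive lower bound.** Put $c_0=1/1600$. For $m<1/c_0$, the previous paragraph suffices. Otherwise, suppose a non-adaptive $(1/8)$-correct algorithm uses at most $c_0Km$ queries. Some block $b$ then receives at most $c_0m$ queries in expectation, whatever $f$ is.

Let the $\theta_{b,j}$ with $j>M$ be independent $\mathcal N(0,1/(80N))$ variables, and set all other coordinates to zero. With probability at least $0.95$ we have $\|\theta\|_2\le1/2$, and then $\|f_\theta\|_\infty\le\epsilon_0/10$. So the covariance $\kappa$ of $f_\theta$ is a $(1/8)$-mask.

Let $X$ be as in Lemma 3.1, and let $n_b$ count its points in block $b$. Then $\mathbb En_b\le c_0m+1\le2c_0m$. Hence $n_b\le10c_0m$ with probability at least $0.8$. Also, some target $(b,i)$ appears in $X$ with probability at most $2c_0m/M\le0.1$.

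Let $h$ be the spike with parameter $e_{b,i}/2$. Suppose $n_b\le10c_0m$ and $(b,i)\notin X$. Only the distinct probes of block $b$ contribute to $J_\kappa(h;X)$. Restricted to the last $N-M$ coordinates, their codewords have a Gram matrix whose least eigenvalue is at least
$$N-m\big(M+2\sqrt{N+1}+1\big)\ge N/2,$$
by Gershgorin's theorem. Their covariance is therefore at least $(\tau^2m/160)I$, while $h=\pm\tau/2$ on them. It follows that $J_\kappa(h;X)\le40n_b/m\le1/4$.

This happens with probability at least $0.7$, contradicting Lemma 3.1. So non-adaptive algorithms need $\Omega(Km)$ queries. Since $5\epsilon\le1/8$, Theorem 4.1 also gives $D(\epsilon)=\Omega(Km/L)$. ∎

## E Proof in Section 6

### E.1 Proof of Theorem 6.1

**Statement 1.** Assume $V\ne\{0\}$. Let $\Sigma$ be a positive definite operator on $V$ with trace one, and let $\kappa$ be its kernel. By Markov's inequality and $\|g\|_\infty\le\|g\|$, the kernel $\epsilon^2\kappa/10$ is an $\epsilon$-mask.

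Draw $X$ from Lemma 3.1 for this mask. Then draw $w\sim\mathcal N(0,S_\kappa(X)^+/n)$ and set $u(f)=w^\top f(X)$. For $f\in V$, the kernel $f\otimes f$ is dominated by a multiple of $\kappa$. So, given $X$,
$$u(f)\sim\mathcal N\big(0,J_\kappa(f;X)/n\big).$$
Define the operator $\Gamma$ on $V$ by $\langle f,\Gamma f\rangle=\mathbb Eu(f)^2$. Lemma A.1(b) shows that $\Gamma$ is finite and that $\operatorname{tr}(\Sigma\Gamma)\le1$.

Suppose $f\in V$ and $|f(x)|>8\epsilon\|f\|$. Then $h=4\epsilon f/|f(x)|$ is a spike. Since $\rho=0$, Lemma 3.1 gives $J_\kappa(h;X)>\epsilon^2/40$ with probability at least $1/2$. Thus
$$\mathbb E|u(h)|\ge\frac12\sqrt{\frac2\pi}\,\frac{\epsilon}{\sqrt{40n}}\ge\frac{\epsilon}{16\sqrt n}.$$
By homogeneity, every $f\in V$ satisfies
$$\|f\|_\infty\le64\sqrt n\,\mathbb E|u(f)|+8\epsilon\|f\|.\tag{6}$$

Let $\mathcal G$ be the set of finite operators $\Gamma$ arising from random $n$-point stencils that satisfy (6). Mixing preserves (6), so $\mathcal G$ is convex.

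For any $\Sigma\succeq0$ of trace one, apply the construction to $(1-t)\Sigma+tI/\dim V$ and let $t\downarrow0$. This gives $\inf_{\Gamma\in\mathcal G}\operatorname{tr}(\Sigma\Gamma)\le1$. The minimax theorem yields $\inf_{\Gamma\in\mathcal G}\lambda_{\max}(\Gamma)\le1$. Choose a stencil with $\lambda_{\max}(\Gamma)\le(65/64)^2$ and multiply it by $64/65$.

**Statement 2.** Give $L^1(\mathbb P)\times\mathcal H$ the norm $A\|\cdot\|_1+\epsilon\|\cdot\|$. By (3), the functional $(u(f),f)\mapsto f(x)$ has norm at most one. The Hahn–Banach theorem gives a function $a_x$ of the stencil and an element $b_x\in\mathcal H$ with
$$f(x)=\mathbb E[a_xu(f)]+\langle b_x,f\rangle,\qquad|a_x|\le A,\qquad\|b_x\|\le\epsilon.$$
Average $\lceil A^2/\epsilon^2\rceil$ independent copies of $a_xu(f)$. The squared bias and the variance are each at most $\epsilon^2\|f\|^2$, and the queries do not depend on $x$.

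Finally, average over $f\sim\mathcal{GP}(0,\kappa)$. The posterior mean minimizes the mean squared error, so the expected posterior variance is at most $2\epsilon^2$. ∎

### E.2 Proof of Theorem 6.3

Rescale so that $\|p_j\|^2,\|q_j\|^2\le\theta_j$. If either function is zero, take both to be zero. Define
$$F(x)=\bigotimes_{j\le d}\begin{pmatrix}k_j(x_j,a_j)&p_j(x_j)\\ q_j(x_j)&k_j(x_j,b_j)\end{pmatrix}.$$
Each factor has determinant zero, so $F(x)$ has rank at most one. The entries of $F$ lie in $\mathcal H$, and their squared norms sum to at most $\prod_j(2+2\theta_j)$. Each of the $2^d$ diagonal entries has the form $k(\cdot,z)$, with RKHS norm and supremum norm equal to one.

Let $n=Q(1/16)+1$, which we may assume finite. Apply Theorem 6.1 to the span of the entries. The matrix $u(F)$ has rank at most $n$. The sum of the absolute values of its diagonal entries is at most its nuclear norm, hence at most $\sqrt n\,\|u(F)\|_{\mathrm F}$. Summing (3) over the diagonal gives
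$$2^{d-1}\le65\sqrt n\cdot\sqrt n\;\mathbb E\|u(F)\|_{\mathrm F}\le65n\prod_j(2+2\theta_j)^{1/2}.$$
Rearranging proves the theorem. ∎

### E.3 Proof of Corollary 6.4

**Statement 1.** We have $k_j(\cdot,0)k_j(\cdot,1)=e^{-1/(4\ell_j^2)}k_j(\cdot,1/2)^2$. So we may take $\theta_j=e^{-1/(4\ell_j^2)}$. Now use $(2/(1+\theta))^{1/2}\ge e^{(1-\theta)/4}$ and $1-\theta_j\ge\frac15\min\{1,\ell_j^{-2}\}$.

**Statement 2.** Let $g$ be the multiplier, and choose $a,b$ with $g(a)<g(b)$. Multiplication by $g$ is bounded, by the closed graph theorem. So $p=e^{tg}k_1(\cdot,a)$ and $q=e^{-tg}k_1(\cdot,b)$ lie in the RKHS. The reproducing property gives
$$\|p\|^2\|q\|^2=1-2t\big(g(b)-g(a)\big)+O(t^2),$$
which is below one for small $t>0$. The Matérn RKHS on $[0,1]$ is a Sobolev space, where we take $g(x)=x$. For Korobov spaces we take $g(x)=\cos2\pi x$.

**Statement 3.** The functions $\cos^2$, $\sqrt2\cos\sin$, and $\sin^2$ form an orthonormal basis of the one-dimensional RKHS. Take $a=0$, $b=\pi/2$, and $p=q=\cos\sin$. This gives $\theta=1/2$. ∎

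### E.4 Proof of Proposition 6.5

The RKHS consists of the functions
$$f(x)=2^{-d/2}\sum_{\omega\in\{\pm1\}^d}c_\omega e^{\mathrm i\langle\omega,x\rangle},\qquad c_{-\omega}=\overline{c_\omega},\qquad\|f\|^2=\sum_\omega|c_\omega|^2.$$
The function $t\mapsto f(t\omega)$ has frequencies in $[-d,d]$, and only $c_\omega$ contributes to frequency $d$. Put $t_r=2\pi r/(2d+1)$ and read inputs modulo $2\pi$. Then
$$c_\omega=\frac{2^{d/2}}{2d+1}\sum_{r=0}^{2d}f(t_r\omega)e^{-\mathrm idt_r}.$$
Draw $\omega$ uniformly. Let $u(f)$ be $2^{(d+1)/2}$ times the real or the imaginary part of $c_\omega$, each with probability $1/2$. This is a $(2d+1)$-point stencil, and
$$\mathbb Eu(f)^2=\|f\|^2,\qquad\sqrt2\,\mathbb E|u(f)|\ge2^{-d/2}\sum_\omega|c_\omega|\ge\|f\|_\infty.$$

By Theorem 6.1, $O(d/\epsilon^2)$ queries estimate each value with mean squared error $O(\epsilon^2)$. Functions in the unit ball are $1$-Lipschitz in each coordinate. Take medians of $O(d\ln(d/\epsilon))$ independent estimates on a grid of mesh $\epsilon/d$, and return the best grid point. Rescaling $\epsilon$ by a constant gives the bound on $Q$.

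The $2^d$ functions $k(\cdot,z)$ with $z\in\{0,\pi/2\}^d$ are orthonormal. After $n$ queries, the variances at these points sum to at least $2^d-n$. Hence $G(1/2)\ge\frac34\,2^d$. ∎
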